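# Certifying Gibbs Sampler Scan Quality with Euclidean Dobrushin Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dobrushin's influence matrix assigns to each Gibbs sampler scan a vector of per-variable error bounds. Mitliagkas and Mackey showed that the sum of these bounds over a set $S$ controls marginal total variation on $S$. We show that, for weakly dependent targets with conditionals bounded below, the sum can be replaced by the Euclidean norm, at the cost of a dimension-free constant. The gain can be of order $\sqrt{|S|}$. With a tilted form of influence, which the standard bound for pairwise Markov random fields already dominates, the result holds for every scan and every subset, and it extends to chi-square divergence. For the uniform random scan, ordinary Dobrushin influence suffices. As a consequence, the leading term of the classical mixing bound drops from $p\log p/(1-\alpha)$ to $p\log p/(2(1-\alpha))$, where $p$ is the number of variables and $\alpha$ is the total influence. Both the Euclidean norm and the factor $1/2$ are optimal.

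## 1 Introduction

The Gibbs sampler [GG84] approximates a distribution on $p$ variables by redrawing one variable at a time from its conditional. Its accuracy depends on the *scan*, the rule that selects the next variable. Building on [DS85, Hay06], Mitliagkas and Mackey [MM17] gave a computable certificate for any scan. A linear recursion in the influence matrix produces a vector $b_T$, and the total variation (TV) error of the marginal on $S$ after $T$ steps is at most $\sum_{i\in S}b_{T,i}$. Their DoGS algorithm searches for a scan that makes this sum small.

That certificate is a union bound. It is small only when two coupled samplers are likely to agree on all of $S$. Yet about $\sqrt{|S|}$ disagreements may be hidden by the target's own fluctuations. This effect is known in mean-field models and in Ising models at very high temperature, but general influence-based bounds do not capture it.

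In this work, we prove bounds of the form
$$\|\pi_T-\pi\|_{S,TV}\le K\Big(\sum_{i\in S}b_{T,i}^2\Big)^{1/2},$$
with $K$ independent of $p$, $S$, $T$, the scan and the starting distribution. We assume no monotonicity, no bound on degrees and no pairwise structure. Theorem 5 treats all scans using *tilted* influence, and its constant for deterministic scans is explicit and moderate. It also shows that the original sum controls the relative error of every marginal probability. Theorem 6 treats the uniform random scan using ordinary influence.

Section 2 reviews Dobrushin variation, and Section 3 states the new guarantees. Section 4 derives mixing times, supplies influence bounds and compares with earlier work. Section 5 gives examples, and Section 6 discusses limitations. All proofs are in Appendix A.

**Notation.** We write $[p]=\{1,\dots,p\}$, $e_i$ for a standard basis vector, $\mathbf 1_S$ for the indicator vector of $S$, $\odot$ for the entrywise product, and $\|\cdot\|$ for the Euclidean or spectral norm. Inequalities between vectors or matrices are entrywise. The state $x^{i,a}$ is $x$ with entry $i$ set to $a$, and $\mu(f)=\mathbb E_\mu f$.

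## 2 Gibbs sampling and Dobrushin variation

### 2.1 Gibbs sampling

Let $\pi$ be a positive distribution on $\mathcal X^p$, where $p\ge2$ and $2\le|\mathcal X|<\infty$. Fix $\kappa>0$ with $\pi(a\mid x_{-i})\ge\kappa$ for all $i,a,x$. The update of variable $i$ is
$$P_if(x)=\sum_a\pi(a\mid x_{-i})f(x^{i,a}),$$
a self-adjoint operator on $L^2(\pi)$. A scan is a sequence of probability vectors $q_1,\dots,q_T$. Step $t$ updates an independently drawn variable $i_t\sim q_t$. The scan is *deterministic* if each $q_t$ is a basis vector, and *uniform random* if each $q_t=\mathbf 1/p$. We write $\pi_t$ for the law after $t$ steps from an arbitrary starting distribution.

For $S\subseteq[p]$, let $h_S(y)=\pi_T(X_S=y_S)/\pi(X_S=y_S)$. The marginal TV distance and chi-square divergence are
$$\|\pi_T-\pi\|_{S,TV}=\tfrac12\pi(|h_S-1|),\qquad \chi^2_S=\pi\big((h_S-1)^2\big).$$

### 2.2 Dobrushin variation

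Let $N_j$ be the set of pairs of states that agree off coordinate $j$.

**Definition 1 (Dobrushin influence).** $C_{ij}=\max_{(x,y)\in N_j}\|\pi(\cdot\mid x_{-i})-\pi(\cdot\mid y_{-i})\|_{TV}$.

Throughout, $\bar C\ge C$ is a matrix with zero diagonal, and
$$B(q)=I-\operatorname{diag}(q)(I-\bar C),\qquad b_t=B(q_t)\cdots B(q_1)\mathbf 1 .$$

**Theorem 2 (Dobrushin variation controls weighted TV [MM17, Thm. 8]).** If $d\ge0$ and $|f(x)-f(y)|\le\sum_id_i\mathbb I[x_i\ne y_i]$ for all $x,y$, then $|\pi_T(f)-\pi(f)|\le d^\top b_T$. In particular,
$$\|\pi_T-\pi\|_{S,TV}\le\mathcal V_1(S):=\sum_{i\in S}b_{T,i}.$$

## 3 Measuring scan quality with Euclidean Dobrushin variation

Our quality measure is computed from the same vector $b_T$.

**Definition 3 (Euclidean Dobrushin variation).** $\mathcal V_2(S)=\big(\sum_{i\in S}b_{T,i}^2\big)^{1/2}$.

Dobrushin influence measures the change in a conditional expectation. To follow densities along a scan, we use the analogous quantity for exponential moments.

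**Definition 4 (Tilted influence).** $\Gamma_{ij}$ is the least constant such that
$$\log\frac{\sum_a\pi(a\mid x_{-i})e^{g(a)}}{\sum_a\pi(a\mid y_{-i})e^{g(a)}}\le\Gamma_{ij}(\max g-\min g)$$
for all $(x,y)\in N_j$ and $g:\mathcal X\to\mathbb R$.

Scaling $g$ to zero shows that $\Gamma\ge C$. Section 4.1 gives a symmetric upper bound on $\Gamma$ for every target. We also fix $\lambda\ge1$ such that
$$\pi(a\mid x_{-i})\le e^{\lambda\bar C_{ij}}\,\pi(a\mid y_{-i})\qquad\text{for all }i,j,a\text{ and }(x,y)\in N_j.\tag{1}$$
The choice $\lambda=1/\kappa$ always works, because the two probabilities differ by at most $C_{ij}$.

**Theorem 5 (Euclidean Dobrushin variation controls marginal TV).** Let $\bar C\ge\Gamma$ be symmetric with $\|\bar C\|<1$, and let $R$ be the largest entry of $(I-\bar C)^{-1}\mathbf 1$.

(a) There is a constant $K=K(\kappa,R)$ such that, for every scan and every $S$,
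$$2\|\pi_T-\pi\|_{S,TV}^2\le\log(1+\chi_S^2)\le K\,\mathcal V_2(S)^2,\qquad 1-K\mathcal V_1(S)\le h_S\le e^{K\mathcal V_1(S)}.$$

(b) If the scan is deterministic and updates every variable of $S$, then
$$\|\pi_T-\pi\|_{S,TV}\le\tfrac12\sqrt{\lambda R}\;\mathcal V_2(S),\qquad \log(1+\chi^2_S)\le\lambda R\,\mathcal V_2(S)^2,\qquad|\log h_S|\le\lambda R\,\mathcal V_1(S).$$

If the row sums of $\bar C$ are at most $\alpha<1$, then $R\le1/(1-\alpha)$.

The proof, in Appendices A.1 and A.2, uses $b_T$ twice. Reversibility shows that changing variable $i$ changes $\log h_S$ by at most $\lambda Rb_{T,i}$. Applying Theorem 2 to the function $\log h_S$ then produces a sum of squares.

For the uniform random scan, a different argument (Appendix A.3) removes both tilting and symmetry.

**Theorem 6 (Ordinary influence suffices for the uniform random scan).** Let $\bar C\ge C$ have all row and column sums at most $\alpha<1$. There is a constant $K=K(\kappa,\alpha)$ such that the uniform random scan satisfies
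$$\|\pi_T-\pi\|_{S,TV}\le K\,\mathcal V_2(S)\qquad\text{for all }T\text{ and }S.$$

The next result shows that $\mathcal V_2$ can be the true order of the error, for all scans and subsets at once.

**Proposition 7 (Sharpness).** Let $\alpha\in(0,1)$, let $p$ be even, and let $\pi(x)\propto\exp(\theta\sum_kx_{2k-1}x_{2k})$ on $\{-1,1\}^p$ with $\tanh\theta=\alpha$. Then $C=\Gamma$ has all row and column sums equal to $\alpha$. With $\bar C=C$ and the all-plus start, every scan and every $S$ satisfy
$$\|\pi_T-\pi\|_{S,TV}\ge c(\alpha)\min\{1,\mathcal V_2(S)\},\qquad c(\alpha)>0.$$

In this model, the function $\frac12\sum_id_ix_i$ has bias $\frac12d^\top b_T$. So the weighted bound of Theorem 2 is tight within a factor of two, and the loss occurs in passing to bounded test functions.

## 4 Improving mixing guarantees

**Corollary 8 (Halved mixing bounds).** Let $\rho=\|\bar C\|$.

(a) Under the hypotheses of Theorem 5 or Theorem 6, the uniform random scan has $\|\pi_T-\pi\|_{TV}\le\epsilon$ whenever
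$$T\ge\frac{p}{1-\rho}\Big(\frac12\log p+\log\frac K\epsilon\Big).$$
Here $K$ depends only on $(\kappa,R)$ or on $(\kappa,\alpha)$, respectively.

(b) Under the hypotheses of Theorem 5, let $\rho/(2-\rho)<r<1$. After $m\ge1$ systematic sweeps in any fixed order,
$$\|\pi_{mp}-\pi\|_{TV}\le\frac{\sqrt{\lambda Rp}\;r^m}{2-\rho(1+1/r)}.$$

The leading constant in (a) is optimal for every $\rho\in(0,1)$. In Proposition 7, the uniform random scan has $\mathcal V_2([p])=\sqrt p\,(1-(1-\alpha)/p)^T$, which is at least $1$ for $T\le(p-1)\log p/(2(1-\alpha))$.

### 4.1 Bounding tilted influence

For $i\ne j$, define
$$\Delta_{ij}=\max_{(x,y)\in N_j}\max_{a,a'}\ \log\frac{\pi(a\mid x_{-i})\,\pi(a'\mid y_{-i})}{\pi(a'\mid x_{-i})\,\pi(a\mid y_{-i})}.$$
The following is a direct consequence of Birkhoff's contraction theorem [Bir57].

**Proposition 9 (Cross-ratio bound).** The matrix $\bar C_{ij}=\tanh(\Delta_{ij}/4)$ is symmetric and dominates $\Gamma$. It satisfies (1) with $\lambda=\Delta_*/\tanh(\Delta_*/4)$ for any positive $\Delta_*\ge\max\Delta_{ij}$.

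For pairwise Markov random fields, this is the influence bound of Liu and Domke [LD14] that is used in [MM17]. For an Ising model $\pi(x)\propto\exp(\sum_{i<j}\theta_{ij}x_ix_j+\sum_i\theta_ix_i)$, it equals $\tanh|\theta_{ij}|$. The sharper field-dependent bounds of [MM17] need not dominate $\Gamma$, but they may be used in Theorem 6.

### 4.2 Related work

The best general influence-based mixing bounds we know are those of Hayes [Hay06] and Dyer, Goldberg and Jerrum [DGJ09]. Their leading terms are $p\log p/(1-\rho)$ random updates and, for symmetric $\bar C$, $\frac{1-\rho/2}{1-\rho}\log p$ sweeps [DGJ09, Lems. 3, 17]. For fixed values of its parameters, Corollary 8 halves both. For sweeps, take $\log(1/r)=(1-\rho)/(1-\rho/2)$. Entropy methods [CLV21, BR26b] determine the order of the mixing time in wider regimes. Our concern is the leading constant and the dependence on the scan and on $S$.

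The closest precedent for a sum of squares is due to Lubetzky and Sly [LS17]. They treat continuous-time dynamics for the zero-field Ising ferromagnet, when inverse temperature times maximum degree is below a small absolute constant. They prove that mixing occurs when the sum of squared magnetizations falls to one. The factor $1/2$ also appears for the mean-field Ising model [LLP10], the noisy voter model [CPS16] and the systematic scan of the mean-field Potts model [BR26a]. Yang and Sly [YS26] locate the cutoff for Potts models on tori at sufficiently high temperature. These results are two-sided but model-specific. Curvature methods [PS26] bound the cutoff window without locating it.

Our proofs borrow several ideas. Lemma 10 is a multiplicative form of Dobrushin's oscillation estimate, and log-Lipschitz estimates also appear in work on curvature [CMS25]. Lemma 11 uses the symmetry of Gauss–Seidel steps, familiar from Gaussian Gibbs samplers [RS97]. The two-copy calculation in Appendix A.2 follows Miller and Peres [MP12], and Lemma 12 adapts Finner's inequality [Fin92]. Pointwise gradient estimates such as (3) are standard.

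## 5 Examples

### 5.1 An Ising model with one million variables

Consider the $1000\times1000$ torus with arbitrary fields and couplings $|\theta_{ij}|\le0.2$. Take $\bar C_{ij}=\tanh0.2$ on edges. Then $\alpha=4\tanh 0.2\approx0.7895$, $R\approx4.75$ and $\lambda=0.8/\tanh0.2$, so $\frac12\sqrt{\lambda R}<2.2$.

After $m\ge2$ half-sweeps of the checkerboard scan, $b_T$ equals $\alpha^m$ on one color and $\alpha^{m-1}$ on the other. With the same $\bar C$, the two certificates are as follows.

| | TV guarantee | Half-sweeps to certify $0.01$ |
|---|---|---|
| Theorem 2 | $8.95\times10^5\,\alpha^{m-1}$ | 79 |
| Theorem 5(b) | $1.98\times10^3\,\alpha^{m-1}$ | 53 |

### 5.2 Rare symbols

Some dependence on $\kappa$ is necessary for random scans. Take independent Bernoulli$(p^{-2})$ variables, start from all ones, and run $\lfloor\frac34p\log p\rfloor$ uniform random steps. With probability tending to one, some variable is never updated, so TV tends to $1$. Meanwhile $\mathcal V_2([p])\to0$.

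## 6 Discussion

The vector computed by the forward pass of DoGS certifies more than Theorem 2 extracts from it. Its Euclidean norm controls TV, and its sum controls relative error.

Three limitations remain. The constants in Theorems 5(a) and 6 are very large, so only Theorem 5(b) is suitable for numerical use. Hard constraints are excluded. Finally, we have not proved that $\Gamma$ can be replaced by $C$ for scans other than the uniform random scan.

## A Proofs

Write
$$M_jg(x)=\max_ag(x^{j,a}),\qquad D_jg(x)=\max_ag(x^{j,a})-\min_ag(x^{j,a}).$$
A function is *free of* a coordinate if it does not depend on it.

### A.1 Proof of Theorem 5(b)

Set $B_i=B(e_i)$, $A=I-\bar C$ and $v=A^{-1}\mathbf 1=\sum_\ell\bar C^\ell\mathbf 1$. Then $B_i\ge0$ and $\mathbf 1\le v\le R\mathbf 1$. Since $B_i=I-e_ie_i^\top A$ and $A$ is symmetric,
$$B_iv=v-e_i,\qquad B_i^\top A=AB_i.\tag{2}$$
The vector $B_i^\top\delta$ has entry $0$ at $i$ and entry $\delta_j+\bar C_{ij}\delta_i$ at each $j\ne i$.

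Call $h$ *$(\delta,U)$-flat* if $h(y)=\mathbb I[y_U=x_U]\,e^{g(y)}$ for some state $x$ and function $g$, where $D_jg\le\delta_j$ for $j\notin U$ and $\delta_j\ge\lambda$ for $j\in U$. We may always take $g$ free of the coordinates in $U$.

**Lemma 10 (Updates preserve flatness).** Let $h$ be $(\delta,U)$-flat.

(i) $P_ih$ is $(B_i^\top\delta,\,U\setminus\{i\})$-flat.

(ii) Suppose $\pi(h)=1$, and either $U=\emptyset$ or $\lambda=1/\kappa$. Then $h\le e^{\mathbf 1^\top\delta}$, and $\pi_T(h)\le e^{\delta^\top b_T}$ for every deterministic scan. If $U=\emptyset$, then also $h\ge e^{-\mathbf 1^\top\delta}$.

*Proof.* (i) The function $P_ih$ is free of coordinate $i$, and the entries of $\delta$ at other coordinates do not decrease. It remains to bound the oscillation at $j\notin U\cup\{i\}$.

If $i\notin U$, then $P_ih=\mathbb I[y_U=x_U]P_ie^g$. For $(y,y')\in N_j$, Definition 4 gives
$$P_ie^g(y)\le e^{\delta_j}\sum_a\pi(a\mid y_{-i})e^{g((y')^{i,a})}\le e^{\delta_j+\bar C_{ij}\delta_i}P_ie^g(y').$$
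If $i\in U$, then $P_ih(y)=\mathbb I[y_{U\setminus i}=x_{U\setminus i}]\,\pi(x_i\mid y_{-i})e^{g(y)}$. By (1), the new factor adds at most $\lambda\bar C_{ij}\le\delta_i\bar C_{ij}$ to the oscillation of the exponent at $j$.

(ii) We have $\max g-\min g\le\sum_{j\notin U}\delta_j$ and $\pi(X_U=x_U)\ge\kappa^{|U|}\ge\exp(-\sum_{j\in U}\delta_j)$. Together with $\pi(h)=1$, these give the pointwise bounds. For $\pi_T(h)$, apply the upper bound to $P_{i_1}\cdots P_{i_T}h$. This function has $\pi$-mean one and, by (i), is flat with a vector whose entries sum to $\delta^\top b_T$. ∎

**Lemma 11 (Marginal densities are flat).** Take a deterministic scan and a fixed starting state $x$. Let $U$ be the set of variables in $S$ that are never updated. Then $h_S$ is $(\lambda R\,\mathbf 1_S\odot b_T,\,U)$-flat.

*Proof.* The initial density $h_0(y)=\mathbb I[y=x]/\pi(x)$ is $(\lambda Av,[p])$-flat. By self-adjointness, the density after updates $i_1,\dots,i_t$ is $P_{i_t}\cdots P_{i_1}h_0$. By Lemma 10 and (2), it is flat with vector
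$$\delta=\lambda B_{i_t}^\top\cdots B_{i_1}^\top Av=\lambda Au,\qquad u=B_{i_t}\cdots B_{i_1}v\ge0.$$
Thus $0\le\delta\le\lambda u$, and $u\le Rb_T$ at time $T$.

Now append repeated sweeps through $[p]\setminus S$. They leave $u_S$ unchanged, so $\delta_j\le\lambda Rb_{T,j}$ continues to hold for $j\in S$.

By (2), an update at $i$ lowers $v^\top\delta$ by $\delta_i$. Also, $\delta_i$ cannot decrease before $i$ is updated. Hence each sweep lowers $v^\top\delta$ by at least the value of $\sum_{i\notin S}\delta_i$ at the start of that sweep. Since $v^\top\delta\ge0$, we get $\delta_i\to0$ for $i\notin S$.

For fixed $y_S$, a sweep is a strictly positive Markov kernel that preserves $\pi(\cdot\mid y_S)$. The densities therefore converge to $h_S$. The ratio inequalities that define flatness on $\{y_U=x_U\}$ pass to this nonzero limit. Finally, $b_{T,j}=1$ for $j\in U$, so $\lambda Rb_{T,j}\ge\lambda$ there. ∎

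*Proof of Theorem 5(b).* Each claimed bound is preserved under mixtures of starting states, so fix the start. By Lemma 11, $h_S$ is $(\delta,\emptyset)$-flat with $\delta=\lambda R\,\mathbf 1_S\odot b_T$. Lemma 10(ii) gives the bounds on $|\log h_S|$ and on $1+\chi_S^2=\pi_T(h_S)$.

The quantity $\pi_T(\log h_S)-\pi(\log h_S)$ is the sum of the two Kullback–Leibler divergences between the marginals. Pinsker's inequality and Theorem 2 give
$$4\|\pi_T-\pi\|_{S,TV}^2\le\pi_T(\log h_S)-\pi(\log h_S)\le\delta^\top b_T=\lambda R\,\mathcal V_2(S)^2.\qquad∎$$

### A.2 Proof of Theorem 5(a)

Let $\sigma=(X^0,i_1,\dots,i_T)$ and $b^\sigma=B_{i_T}\cdots B_{i_1}\mathbf 1$. Independence gives $\mathbb Eb^\sigma=b_T$, and (2) gives $b^\sigma\le v\le R\mathbf 1$.

**Lemma 12 (Exponential moments).** If $W>0$ and $0\le w\le W\mathbf 1$, then
$$\mathbb E\exp(w^\top b^\sigma)\le\exp\big(Re^{WR^2}\,w^\top b_T\big).$$

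*Proof.* Give each word $\omega=(j_0,\dots,j_\ell)$ over $[p]$, with $\ell\ge0$, the weight $m_\omega=w_{j_0}\prod_{r=1}^\ell\bar C_{j_{r-1}j_r}$. Let $E_\omega$ be the event that $\omega$ is not a subsequence of $(i_T,\dots,i_1)$. Then
$$F:=w^\top B_{i_T}\cdots B_{i_1}v=\sum_\omega m_\omega\mathbb I[E_\omega].$$
For $T=0$, this is the series for $v$. The inductive step holds because the letter $i_T$ matches the first letter of exactly those words that begin with $i_T$.

We have $F\ge w^\top b^\sigma$ and $\mathbb EF\le Rw^\top b_T$. Splitting words at an occurrence of $j$ gives
$$\sum_{\omega\ni j}m_\omega\le(A^{-1}w)_jv_j\le L:=WR^2 .$$
So the numbers $a_\omega=m_\omega/L$ sum to at most one over the words containing any given letter.

Fix a finite family of words and reveal $i_T,i_{T-1},\dots$ in turn. Let $Z_\omega$ be the martingale of conditional expectations of $e^{L\mathbb I[E_\omega]}$. We claim that $\prod_\omega Z_\omega^{a_\omega}$ is a supermartingale.

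Match each word greedily. Completed words contribute constants. An incomplete word waits for one letter $j_\omega$, and receiving it cannot increase the probability of $E_\omega$. So if the next letter is $i\sim q$, the next value of $Z_\omega$ has the form $z_\omega(1-\epsilon_\omega\mathbb I[i=j_\omega])$ with $\epsilon_\omega\in[0,1)$. Its current value is $z_\omega(1-\epsilon_\omega q_{j_\omega})$. Put $\rho_j=\prod_{\omega:j_\omega=j}(1-\epsilon_\omega)^{a_\omega}$. Then
$$\mathbb E_i\prod_\omega(1-\epsilon_\omega\mathbb I[i=j_\omega])^{a_\omega}=1-\sum_jq_j(1-\rho_j)\le\prod_j(1-q_j+q_j\rho_j)\le\prod_\omega(1-\epsilon_\omega q_{j_\omega})^{a_\omega}.$$
The last step is Hölder's inequality, applied separately for each $j$. This proves the claim.

By monotone convergence over finite families,
$$\mathbb Ee^F\le\prod_\omega\big(1+(e^L-1)\mathbb P(E_\omega)\big)^{a_\omega}\le\exp\Big(\frac{e^L-1}L\,\mathbb EF\Big)\le\exp\big(Re^Lw^\top b_T\big).\qquad∎$$

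*Proof of Theorem 5(a).* Take $\lambda=1/\kappa$. Let $\pi_T^\sigma$ and $h_S^\sigma$ be the law and marginal density given $\sigma$, and let $\sigma'$ be an independent copy of $\sigma$. Lemmas 10 and 11, followed by two applications of Lemma 12, give
$$1+\chi_S^2=\mathbb E\,\pi_T^{\sigma'}(h_S^\sigma)\le\mathbb E\exp\Big(\lambda R\sum_{i\in S}b^\sigma_ib_i^{\sigma'}\Big)\le\mathbb E\exp\Big(K_1\sum_{i\in S}b_i^\sigma b_{T,i}\Big)\le e^{K\mathcal V_2(S)^2}.$$
Here $K_1=\lambda R^2e^{\lambda R^4}$ and $K=K_1Re^{K_1R^3}$. The TV bound follows from Pinsker's inequality and $\pi_T(\log h_S)\le\log\pi_T(h_S)$.

Lemmas 10 and 11 also give
$$1-\lambda R\,\mathbf 1_S^\top b^\sigma\le h_S^\sigma\le\exp(\lambda R\,\mathbf 1_S^\top b^\sigma).$$
If some variable in $S$ is never updated, the lower bound holds because its left side is nonpositive. Average over $\sigma$, using Lemma 12 for the upper bound. ∎

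### A.3 Proof of Theorem 6

Let $\gamma=1-\alpha$, $P=\frac1p\sum_iP_i$ and $B=B(\mathbf 1/p)$. Changing first the integrand and then the conditional law gives
$$D_jP_ig\le M_jP_iD_jg+\bar C_{ij}M_jD_ig\quad(i\ne j),\qquad D_jP_jg=0.\tag{3}$$
Since $B\ge0$ commutes with $\bar C$ and $\bar C\mathbf 1\le\alpha\mathbf 1$,
$$\bar Cb_t\le\alpha b_t,\qquad(1-1/p)\,b_t\le b_{t+1}\le(1-\gamma/p)\,b_t.\tag{4}$$

Dobrushin's argument iterates (3) in the supremum norm. Lemma 14 shows that the final oscillations can instead be measured in $L^2$, where a martingale controls their sum of squares. We first need a lower bound on the conditionals of the sampler's own law.

**Lemma 13 (Conditionals of the sampler).** There is $\Lambda=\Lambda(\kappa)\ge1$ such that $\pi_t(M_jg)\le\Lambda\pi_t(g)$ for all $t\ge2p$, all $j$ and all $g\ge0$.

*Proof.* Let $m=2p$. It suffices to show that $P^m(x,y')\ge c(\kappa)P^m(x,y)$ for all $x$ and $(y,y')\in N_j$. The single-variable conditionals of $\pi_t$ are then at least $c/|\mathcal X|\ge c\kappa$.

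Encode a trajectory from $x$ by its steps $(i_s,a_s)$, each recording a variable and its new value. Its probability is the product of the factors $\frac1p\pi(a_s\mid X^{s-1}_{-i_s})$. Altering coordinate $j$ of $X^{s-1}$ changes this factor by a ratio of at most $e^{\bar C_{i_sj}/\kappa}$.

Let $n_i$ count the updates of $i$, and put $H_j=\kappa^{-1}\sum_i\bar C_{ij}n_i$. Expectations below are conditional on $X^0=x$ and $X^m=y$.

*Step 1: update counts.* From a trajectory with $n_j=n+1$, delete the first $n$ updates of $j$. The result still ends at $y$, and the product of the retained factors changes by a ratio of at most $e^{H_j}$. Given the result, there are at most $\binom mn$ choices of deleted positions. For each choice, the product of the deleted factors sums to $p^{-n}$ over the deleted values. Also $P^{m-n}(x,y)\le\kappa^{-n}P^m(x,y)$, because $P(y,y)\ge\kappa$. Hence
$$\mathbb E\big[e^{-H_j}\mathbb I[n_j=n+1]\big]\le(2/\kappa)^n/n!\,.$$
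It follows that $\mathbb E\exp((1+1/\kappa)n_j-H_j)\le e^{K_0}$ for some $K_0=K_0(\kappa)$.

Apply Jensen's inequality at the index $j$ maximizing $\mathbb En_j$. The column sum bound gives $\mathbb EH_j\le\mathbb En_j/\kappa$ there, so $\max_i\mathbb En_i\le K_0$. Therefore $\mathbb EH_j\le K_0/\kappa$ for every $j$.

*Step 2: changing the endpoint.* If $n_j\ge1$, replace the last value assigned to $j$ by $y'_j$. This multiplies the probability by at least $\kappa e^{-H_j}$. If $n_j=0$, insert the step $(j,y'_j)$ in any of the $m+1\ge p$ slots. Each insertion multiplies the probability by at least $\kappa e^{-H_j}/p$. All resulting trajectories are distinct, so
$$P^m(x,y')+P^{m+1}(x,y')\ge\kappa\,\mathbb E[e^{-H_j}]\,P^m(x,y)\ge\kappa e^{-K_0/\kappa}P^m(x,y).$$

*Step 3: removing the extra step.* A trajectory of length $m+1$ has at least $p$ steps $s$ that are not the last update of their variable. Deleting one of them preserves the endpoint. It changes the product of the retained factors by a ratio of at most $e^{H'_s}$, where $H'_s=\kappa^{-1}\sum_r\bar C_{i_ri_s}$ and $r$ ranges over the steps between $s$ and the next update of $i_s$.

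For fixed $r$, the steps $s$ that count $r$ belong to distinct variables. The row sum bound thus gives $\sum_sH'_s\le3p/\kappa$, and convexity gives $\sum_se^{-H'_s}\ge pe^{-3/\kappa}$.

Now sum over trajectories ending at $y'$ and over $s$. Given the shortened trajectory, there are at most $3p$ positions $s$, and for each of them the deleted factor sums to at most one over $(i_s,a_s)$. Therefore
$$pe^{-3/\kappa}P^{m+1}(x,y')\le3p\,P^m(x,y').$$
Combining this with Step 2 finishes the proof. ∎

Put $\mu_t=\pi_{2p+t}$. Since $P(x,x)\ge\kappa$ and $P_ig\le M_ig$,
$$\kappa\mu_t\le\mu_{t+1}\le\Lambda\mu_t.\tag{5}$$
A *family* is a tuple $g=(g_j)_{j\in[p]}$ of nonnegative functions, with $g_j$ free of coordinate $j$. Define
$$(\mathcal Tg)_j=\frac1p\sum_{i\ne j}\big[M_jP_ig_j+\bar C_{ij}M_jg_i\big].$$
The map $\mathcal T$ sends families to families and is monotone, subadditive and positively homogeneous. With $Df=(D_jf)_j$, inequality (3) gives $D(Pf)\le\mathcal T(Df)$.

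**Lemma 14 (Dobrushin's estimate in $L^2$).** There is $K_2=K_2(\kappa,\alpha)$ such that, for every family $g$ and every $n\ge0$,
$$\sum_j\mu_0\big((\mathcal T^ng)_j\big)\le K_2\sum_jb_{n,j}\|g_j\|_{L^2(\mu_n)}.$$

*Proof.* *Step 1: reduction to indicators.* Suppose the only nonzero component of $g$ is an indicator $g_{i_*}=\mathbb I_E$, and let $\phi=\mu_n(E)>0$. We will prove
$$\sum_j\mu_0\big((\mathcal T^ng)_j\big)\le K(\kappa,\alpha)\,b_{n,i_*}\,\phi^{3/4}.\tag{6}$$
The lemma follows from (6) by splitting a general family into components and level sets. Indeed, $\mathcal T^n$ is subadditive and homogeneous, and Chebyshev's inequality gives $\int_0^\infty\mu_n(g_j>u)^{3/4}du\le3\|g_j\|_{L^2(\mu_n)}$.

*Step 2: a hierarchy of majorants.* Let $J=(j_0,\dots,j_k)$ be a tuple of distinct indices. Write $M_J=M_{j_0}\cdots M_{j_k}$, and let $J[r,i]$ be $J$ with $j_r$ replaced by $i$. Define
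$$G_0^J=M_Jg_{j_0},\qquad G^J_{s+1}=\frac1p\sum_{i\notin J}\Big[M_JP_iG_s^J+\sum_{r=0}^k\bar C_{ij_r}M_{j_r}G_s^{J[r,i]}\Big].\tag{7}$$
Each $G_s^J$ is nonnegative and free of the coordinates in $J$, and $G_s^{(j)}=(\mathcal T^sg)_j$. We claim that
$$D_lG_s^J\le G_s^{(J,l)}\qquad\text{for }l\notin J.\tag{8}$$

For $s=0$, use $D_lG\le M_lG$ for $G\ge0$. For the inductive step, apply $D_l$ to (7). The operator $D_l$ is subadditive, and $D_lM_jG\le M_jD_lG$ for $j\ne l$. The summand $i=l$ is free of $l$ and contributes nothing. For $i\ne l$, (3) and the induction hypothesis give
$$D_lM_JP_iG_s^J\le M_{(J,l)}P_iG_s^{(J,l)}+\bar C_{il}M_lG_s^{(J,i)},\qquad D_lM_{j_r}G_s^{J[r,i]}\le M_{j_r}G_s^{(J[r,i],\,l)}.$$
These are exactly the terms that make up $G_{s+1}^{(J,l)}$, which proves (8).

*Step 3: a scalar recursion.* Let $\mathcal J_k(j)$ be the set of tuples of $k+1$ distinct indices that begin with $j$. For $0\le s\le n$, put
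$$Y_k(s)=\sum_jb_{n-s,j}\max_{J\in\mathcal J_k(j)}\mu_{n-s}(G_s^J),$$
with $Y_k=0$ for $k\ge p$. The left side of (6) is $Y_0(n)$.

Fix $k<p$ and $s<n$, let $t=n-s-1$, and set
$$y_j=\max_{J\in\mathcal J_k(j)}\mu_{t+1}(G_s^J),\qquad\xi_j=\max_{J\in\mathcal J_k(j)}\max_l\mu_t(D_lG_s^J).$$
For $G$ free of the coordinates in $J$ and $i\notin J$,
$$M_JP_iG\le P_iG+\sum_r\bar C_{ij_r}D_iG,\qquad\frac1p\sum_{i\notin J}P_iG=PG-\frac{k+1}pG.$$
For any $G$, we also have $M_lG\le G+D_lG$ and $|\mu_{t+1}(G)-\mu_t(G)|\le\max_l\mu_t(D_lG)$. Substitute these into (7) and use the column sum bound. For $J\in\mathcal J_k(j)$,
$$\begin{aligned}\mu_t(G_{s+1}^J)&\le\Big(1-\frac{k+1}p\Big)y_j+\frac{2(k+1)}p\xi_j+\frac{k\alpha}p(y_j+2\xi_j)+\frac1p\sum_i\bar C_{ij}(y_i+2\xi_i)\\&\le(B^\top y)_j-\frac{k\gamma}py_j+\frac{4(k+1)}p\xi_j+\frac2p(\bar C^\top\xi)_j.\end{aligned}$$
The last two terms of the first line come from $r\ge1$ and $r=0$ in (7), respectively.

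Multiply by $b_{t,j}$ and sum over $j$. By (4), $b_{t+1}\le b_t\le2b_{t+1}$ and $\bar Cb_t\le b_t$, so
$$Y_k(s+1)\le\Big(1-\frac{k\gamma}p\Big)Y_k(s)+\frac{12(k+1)}p\,b_{t+1}^\top\xi.$$
By (5), (8) and Lemma 13,
$$b_{t+1}^\top\xi\le\kappa^{-1}\min\{Y_{k+1}(s),\,\Lambda Y_k(s)\}.$$

If expectations are replaced by supremum norms, (7) yields the same recursion with no $\xi$ terms. Hence $Y_k(s)\le e^{-k\gamma s/p}b_{n,i_*}$. Lemma 13 also gives $Y_k(0)\le\Lambda^k\phi\,b_{n,i_*}$.

Let $Z_k(s)=e^{k\gamma s/p}Y_k(s)/b_{n,i_*}$ and $c=36/\kappa$. We have shown that $Z_k\le1$, that $Z_k(0)\le\Lambda^k\phi$, and that
$$Z_k(s+1)\le Z_k(s)+\frac{c(k+1)}p\min\big\{e^{-\gamma s/p}Z_{k+1}(s),\ \Lambda Z_k(s)\big\}.\tag{9}$$
These statements hold trivially for $k\ge p$.

*Step 4: closing the hierarchy.* Let $z_k=\max_{s\le n}Z_k(s)$ and $u\ge0$. In (9), use the second entry of the minimum for $s<\lceil up\rceil$ and the first entry afterwards. This gives
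$$z_k\le\Lambda^ke^{c\Lambda(k+1)(u+1)}\phi+\frac{2c(k+1)}\gamma e^{-\gamma u}z_{k+1}.$$
Choose $u=\log(1/\phi)/(4c\Lambda(k+1))$ and put $\eta=\gamma/(4c\Lambda)$. Then
$$z_k\le A_k\big(\phi^{3/4}+\phi^{\eta/(k+1)}z_{k+1}\big),$$
where $A_k$ depends only on $k,\kappa,\alpha$. The harmonic series diverges, so some $k_0=k_0(\kappa,\alpha)$ satisfies $\sum_{k<k_0}\eta/(k+1)\ge3/4$. Iterating $k_0$ times and using $z_{k_0}\le1$ gives $z_0\le K(\kappa,\alpha)\phi^{3/4}$. This proves (6). ∎

*Proof of Theorem 6.* Let $f$ be a $[0,1]$-valued function of $x_S$. Fix $N\ge p$ and put $f_t=P^{N-t}f$.

For the chain started from $\mu_0$, the process $f_t(X^t)$ is a martingale whose final variance is at most $1/4$. Given $X^t=x$ and the next index $i$, the next value has variance at least $\frac\kappa2(D_if_{t+1}(x))^2$, because its maximum and minimum each have probability at least $\kappa$. Therefore
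$$\frac1p\sum_{t<N}\mathcal E_t\le\frac1{2\kappa},\qquad\text{where }\mathcal E_t=\sum_i\|D_if_{t+1}\|_{L^2(\mu_t)}^2.\tag{10}$$
Choose an integer $\tau\in(N-p,N]$ with $\mathcal E_{\tau-1}\le1/(2\kappa)$.

Split $Df_t=g_t^{\rm in}+g_t^{\rm out}$ into its components inside and outside $S$. Then $g_N^{\rm out}=0$, and (3) gives
$$g_t^{\rm out}\le\mathcal Tg_{t+1}^{\rm out}+r_t,\qquad r_{t,j}=\frac1p\sum_{i\in S}\bar C_{ij}M_jD_if_{t+1}.$$
Consequently,
$$Df_0\le\mathcal T^\tau g_\tau^{\rm in}+\sum_{t=\tau}^{N-1}\mathcal T^tr_t.$$

Apply Lemma 14 to each term, and write $\beta_t=\|\mathbf 1_S\odot b_t\|$. Lemma 13 gives $\|M_jg\|_{L^2(\mu_t)}\le\sqrt\Lambda\|g\|_{L^2(\mu_t)}$ for $g\ge0$. Using (4), (5), (10) and Cauchy–Schwarz,
$$\sum_j\mu_0(D_jf_0)\le K_2\sqrt\Lambda\Big(\beta_\tau\sqrt{\mathcal E_{\tau-1}}+\frac1p\sum_{t=\tau}^{N-1}\beta_t\sqrt{\mathcal E_t}\Big)\le K_3\,\beta_{N-p},$$
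with $K_3=K_2\sqrt{2\Lambda/\kappa}$. Hence
$$|\mu_N(f)-\mu_{N+1}(f)|=|\mu_0(f_0-Pf_0)|\le\frac1p\sum_j\mu_0(D_jf_0)\le\frac{K_3}p\,\beta_{N-p}.$$

If $T\ge3p$, sum over $N\ge T-2p$. Since $\mu_N\to\pi$ and $(1-1/p)^{3p}\ge1/64$, (4) gives
$$|\pi_T(f)-\pi(f)|\le\frac{K_3}\gamma\beta_{T-3p}\le\frac{64K_3}\gamma\,\mathcal V_2(S).$$
If $T<3p$ and $S\ne\emptyset$, then $\mathcal V_2(S)\ge1/64$, so the theorem holds with any $K\ge64$. ∎

### A.4 Proof of Proposition 7

If $j$ is the partner of $i$, then $\mathbb E_\pi[X_i\mid X_{-i}]=\alpha X_j$. So $C_{ij}=\alpha$, all other influences vanish, and Proposition 9 gives $\Gamma=C$. Theorem 5 applies with $\kappa=(1-\alpha)/2$ and $R=1/(1-\alpha)$. The same identity shows that $\mathbb EX^T=b_T\in[0,1]^p$.

Let $\beta=\mathcal V_2(S)$, which we may assume is positive. If $\beta^2>2$, shrink $S$ until $1\le\beta^2\le2$. This cannot increase marginal TV.

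Let $f(x)=\sum_{i\in S}b_{T,i}x_i$, so that $\pi((h_S-1)f)=\beta^2$. Under $\pi$, the odd-indexed and even-indexed parts of $f$ are each weighted sums of independent signs. Hence $\|f\|_4\le2\cdot3^{1/4}\beta\le3\beta$. Hölder's inequality under $\pi$ and Theorem 5(a) give
$$\beta^4\le\|h_S-1\|_1\,\|h_S-1\|_2\,\|f\|_4^2\le18\beta^2\,(e^{K\beta^2}-1)^{1/2}\,\|\pi_T-\pi\|_{S,TV}.$$
Since $e^{K\beta^2}-1\le Ke^{2K}\beta^2$, the claim holds with $c=1/(18\sqrt Ke^K)$. ∎

### A.5 Proof of Corollary 8

(a) We have $\|B(\mathbf 1/p)\|\le1-(1-\rho)/p$, so $\|b_T\|\le\sqrt p\,e^{-(1-\rho)T/p}$. Apply Theorem 5(a) or Theorem 6.

(b) Number the variables in scan order and write $\bar C=L+L^\top$ with $L$ strictly lower triangular. One sweep multiplies $b$ by the nonnegative matrix $G=(I-L)^{-1}L^\top$.

The nonnegative matrix $Q=L+L^\top/r$ satisfies $x^\top Qx\le\nu\|x\|^2$, where $\nu=\frac\rho2(1+1/r)<1$. Its Perron eigenvalue is therefore at most $\nu$, and $w=\sum_kQ^k\mathbf 1\ge\mathbf 1$ is finite. From $(I-Q)w=\mathbf 1$ we obtain $Gw\le rw$ and
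$$(1-\nu)\|w\|^2\le w^\top\mathbf 1\le\sqrt p\,\|w\|.$$
Thus $\|b_{mp}\|\le r^m\|w\|\le r^m\sqrt p/(1-\nu)$. Apply Theorem 5(b). ∎

### A.6 Proof of Proposition 9

The normalizing constants cancel in $\Delta_{ij}$, leaving a log cross-ratio of $\pi$ in coordinates $i$ and $j$. Hence $\Delta_{ij}=\Delta_{ji}$.

Hilbert's projective distance between positive vectors is $\max_a\log(u_a/u'_a)-\min_a\log(u_a/u'_a)$. Birkhoff's theorem [Bir57] states that a positive matrix whose log cross-ratios are at most $\Delta$ contracts this distance by the factor $\tanh(\Delta/4)$. Apply it to the matrix with rows $\pi(\cdot\mid x_{-i})$ and $\pi(\cdot\mid y_{-i})$, and to the vectors $e^g$ and $\mathbf 1$. This gives $\Gamma_{ij}\le\tanh(\Delta_{ij}/4)$.

Finally, some $a'$ has $\pi(a'\mid y_{-i})\ge\pi(a'\mid x_{-i})$, so $\pi(a\mid x_{-i})\le e^{\Delta_{ij}}\pi(a\mid y_{-i})$ for every $a$. Since $u/\tanh(u/4)$ is increasing, (1) holds with the stated $\lambda$. ∎
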